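# The largest multiplet of equidistant solutions in the symmetric binary perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dense regions in the solution space of a neural network are often detected through multiplets: groups of $y$ solutions at one common pairwise distance, with $y$ sent to infinity after the number $N$ of weights. Here we ask how large $y$ can be at a given $N$. The bare hypercube contains multiplets of size proportional to $N$. We prove that in the symmetric binary perceptron any positive density of constraints destroys all of these. At every density below capacity and every small enough distance, the largest surviving multiplet has size of order $N/\ln N$. For orthogonal solutions near capacity, in the limit of a large margin, the prefactor lies between two and four times the entropy of the model. The order $N/\ln N$ persists if distances are prescribed only up to $N^\gamma$ with $\gamma<1/2$, while for $\gamma>1/2$ the size is at least a stretched exponential.

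## I. Introduction

The binary perceptron is the simplest learning model in which typical solutions differ from those that algorithms find. The former are isolated [1], while the latter appear to lie in rare dense regions [2]. For the symmetric variant of Aubin, Perkins and Zdeborová [3], both the capacity and the isolation of typical solutions are now theorems [4–6].

Baldassi, Della Vecchia, Lucibello and Zecchina [7] proposed to test for dense regions by counting *multiplets*, that is, sets of $y$ solutions whose pairwise Hamming distances all equal $\lfloor Nx\rfloor$. They bounded the threshold for $y=2$, and conjectured that multiplets of every fixed size exist when $x$ is small.

Multiplets have since become central to the study of the model. Their absence is the multi-overlap gap property, which Gamarnik, Kızıldağ, Perkins and Xu [8] used to rule out stable algorithms. Solutions with a stricter margin have been shown to lie in large clusters [9], and their local entropy was studied in ref. [10]. A recent replica computation by Malatesta and Perrupato [11] predicts that the threshold for multiplets stops depending on $y$ beyond a finite size.

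In these works on multiplets, $y$ is fixed while $N\to\infty$. At a given $N$, however, a largest multiplet exists, and we have found no estimate of its size in the literature. Without constraints the size is linear in $N$. One might expect the same in a region where the density of solutions is nearly maximal.

The purpose of this paper is to show that the true order is $N/\ln N$. In sec. II we define the problem and state the result. In sec. III we prove the two bounds. The main step is the lower bound, which must satisfy of order $N^2/\ln N$ hard inequalities together with exact equations for the distances. We obtain it by a second moment argument applied to one replica at a time. In sec. IV we determine how precisely the distances must be prescribed for the result to hold.

We also need two auxiliary facts about the bare hypercube. The closest published results are the bound of Ferber, Jain and Zhao on the number of Hadamard matrices [12], the anti-concentration theorem of Rao and Yehudayoff [13], and the enumeration of partial Hadamard matrices by de Launey and Levin [14] and by Davis [15]. These do not suffice here. The first saves only a constant factor in the exponent, the second needs sets carrying more than half of the entropy of the cube, and the enumeration reaches about $N^{1/3}$ rows. We therefore prove what we need in the appendices.

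## II. Large multiplets in the symmetric binary perceptron

### A. Model definition

Fix $K>0$ and $\alpha>0$, and put $M=\lfloor\alpha N\rfloor$. The patterns $\xi^1,\dots,\xi^M\in\mathbb R^N$ have independent centered Gaussian entries of variance $1/N$. A vector $w\in\{\pm1\}^N$ is a *solution* if $|\xi^\mu\cdot w|\le K$ for all $\mu$. With $Z$ a standard Gaussian variable, we write

$$
\tau(K)=\mathbb P[|Z|>K],\qquad \phi=\ln2+\alpha\ln\big(1-\tau(K)\big),\qquad \alpha_c(K)=-\frac{\ln2}{\ln(1-\tau(K))}.
$$

Thus $\phi$ is the entropy of solutions, and it vanishes at $\alpha_c$. We use one known theorem about the model: for fixed $\alpha<\alpha_c(K)$, a solution exists with high probability (w.h.p.) as $N\to\infty$ [3–6]. We denote the two-state entropy by $H_2$.

### B. Replicated systems of growing size

Three binary vectors can be equidistant only if their distance is even. For $0<x\le1/2$ we therefore set $d=2\lfloor Nx/2\rfloor$. When $x=1/2$ we take $N$ divisible by four, so that distance $d$ means orthogonality. As in ref. [7], let $\mathcal Z_y$ count the $y$-tuples of solutions with all pairwise distances equal to $d$. Our object is

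$$
y_{\max}(x,K,\xi)=\max\{y:\mathcal Z_y>0\}.
$$

Linear algebra gives $y_{\max}\le N+1$. Without constraints this is the right order. Indeed, $\{\pm1\}^{2d}$ contains $(2-o(1))d$ mutually orthogonal vectors [16], and appending the same $N-2d$ coordinates to each gives a multiplet.

**Theorem.** *Let $K>0$ and $0<\alpha<\alpha_c(K)$. There is $x_0>0$ such that, for each $0<x\le x_0$, there are constants $0<c<C$ for which w.h.p.*

$$
c\,\frac N{\ln N}\le y_{\max}(x,K,\xi)\le C\,\frac N{\ln N}.
$$

A heuristic count explains the scale. At $x=1/2$ each replica contributes entropy $N\phi$. Each overlap fluctuates on the scale $\sqrt N$, so fixing it costs $\frac12\ln N$. This suggests

$$
\ln\mathcal Z_y\approx yN\phi-\tfrac14y^2\ln N, \tag{1}
$$

which vanishes at $y=4\phi N/\ln N$. The second term is invisible when $y$ is fixed. Equation (1) cannot be taken literally, since it would also exclude the multiplets of linear size that exist at $\alpha=0$.

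## III. Multiplets of maximal size: rigorous bounds

### A. Upper bound: the first moment method

We must show that structured multiplets, such as those built from Hadamard matrices, are too few to survive the constraints. We use the following estimate (proof in Appendix A).

**Lemma 1.** *Fix $0\le\gamma<1/2$. Let $y\le N$, let $\mathcal I$ be an interval of length at most $4N^\gamma$, and let $\mathcal N_y$ count the $y$-tuples in $\{\pm1\}^N$ whose pairwise inner products all lie in $\mathcal I$. Then*

$$
\ln\mathcal N_y\le\Big(\frac{2(\ln2)^2}{1-2\gamma}+o(1)\Big)\frac{N^2}{\ln N}. \tag{2}
$$

*If $\gamma=0$ and $y=\lceil cN/\ln N\rceil$ with fixed $0<c<\ln2$, then also*

$$
\ln\mathcal N_y\le\big(\ln2-c/4+o(1)\big)\,yN. \tag{3}
$$

For an equidistant tuple, put $q_1=1-2d/N\ge0$. The fields $\xi^\mu\cdot w^a$ of one pattern have the joint law of $\sqrt{q_1}\,Z_0+\sqrt{1-q_1}\,Z_a$, with independent standard Gaussians $Z_0,\dots,Z_y$. Condition on $Z_0$. An interval of given length has the largest Gaussian measure when it is centered, so

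$$
\mathbb E[\mathcal Z_y]\le\mathcal N_y\,(p_x+o(1))^{yM},\qquad p_x=1-\tau\big(K/\sqrt{2x}\big). \tag{4}
$$

Insert (2) or (3) into (4) and apply Markov's inequality. Since subsets of multiplets are multiplets, this gives:

**Upper Bound.** *For all $K,\alpha,\varepsilon>0$ and $0<x\le1/2$, w.h.p.*

$$
y_{\max}\le\Big(\frac{2(\ln2)^2}{\alpha\ln(1/p_x)}+\varepsilon\Big)\frac N{\ln N}.
$$

*If $x=1/2$ and $0<\phi<\frac14\ln2$, then w.h.p. $y_{\max}\le(4\phi+\varepsilon)N/\ln N$.*

### B. Lower bound: the second moment method, one replica at a time

We first generate orthogonal vectors without looking at the patterns (proof in Appendix B).

**Lemma 2.** *There is an absolute constant $0<c_0<1/10$ with the following property. For large $n$ divisible by four, there is a random procedure that generates $w^1,w^2,\ldots\in\{\pm1\}^n$. Depending on $w^1,\dots,w^l$, it either stops or draws $w^{l+1}$ uniformly from the set $A_l$ of all sign vectors orthogonal to them. It produces $\lfloor c_0n/\ln n\rfloor$ vectors with probability $1-o(1)$. Whenever it does not stop,*

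$$
|A_l|\ge2^n(20\sqrt n)^{-l},\qquad \frac1{|A_l|}\sum_{w\in A_l}e^{v\cdot w}\le2e^{2|v|^2}\quad\text{for all }v\in\mathbb R^n. \tag{5}
$$

We want to show that one of the possible outputs consists entirely of solutions. The number of solutions has relative fluctuations of order one [5], and these would compound over the replicas. We suppress them by weighting the solutions. Weighted second moments go back to Achlioptas and Peres [17]. Our weight matches several Gaussian moments, a device used for hidden-direction problems in ref. [18].

**Lemma 3.** *Fix an integer $L$. For large $\kappa$ there is a function $u\ge0$, supported on $[-\kappa,\kappa]$, with $\mathbb E\,u(Z)=1$ and*

$$
\mathbb E[u(Z)u(Z')]\le1+(1+o_\kappa(1))\,\tau(\kappa)\,|q|^L
$$

*whenever $Z,Z'$ are jointly Gaussian standard variables with correlation $q$.*

*Proof.* Let $h_j$ be the orthonormal Hermite polynomials. Take $u(z)=\mathbb 1(|z|\le\kappa)(1+P(z))$, where $P$ has degree less than $L$ and solves

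$$
\mathbb E\big[\mathbb 1(|Z|\le\kappa)P(Z)h_j(Z)\big]=\mathbb E\big[\mathbb 1(|Z|>\kappa)h_j(Z)\big],\qquad0\le j<L.
$$

In the Hermite basis the matrix of this system tends to the identity, and the right side is $O(\kappa^L\tau(\kappa))$. Hence $|P|=O(\kappa^{2L}\tau(\kappa))$ on $[-\kappa,\kappa]$. It follows that $u\ge0$ and $\mathbb E(u-1)^2=(1+o_\kappa(1))\tau(\kappa)$.

By construction, $u-1$ is orthogonal to $h_0,\dots,h_{L-1}$. The claim follows from $\mathbb E[h_i(Z)h_j(Z')]=\delta_{ij}q^j$. ∎

**Proposition 1.** *For each $\varepsilon>0$ there is $\kappa_\varepsilon$ with the following property. Fix $\kappa\ge\kappa_\varepsilon$ and $0<c\le c_0$. Let $n\to\infty$ through multiples of four, and let $g^1,\dots,g^M$ be independent $\mathcal N(0,I_n/n)$ vectors, where*

$$
\frac Mn\,\tau(\kappa)+\frac c2\le\ln2-\varepsilon. \tag{6}
$$

*Then w.h.p. there are $k=\lfloor cn/\ln n\rfloor$ mutually orthogonal sign vectors $w^a$ with $|g^\mu\cdot w^a|\le\kappa$ for all $\mu$ and $a$.*

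*Proof.* Choose $0<\delta<1/2$ with $H_2(\delta)<\varepsilon/4$, and then $L\ge8$ with $(1-2\delta)^{L-2}\le1/16$. Take $u$ from Lemma 3 and set

$$
U(w)=\prod_{\mu=1}^Mu(g^\mu\cdot w).
$$

This weight is nonnegative, has mean one, and vanishes unless $w$ satisfies every constraint. Write $q=w\cdot w'/n$. For large $\kappa$, condition (6) gives

$$
\mathbb E[U(w)U(w')]\le e^{bn|q|^L},\qquad b=\ln2-\frac c2-\frac\varepsilon2<1. \tag{7}
$$

*One replica.* Fix a history $w^1,\dots,w^l$, with $l<k$, at which the procedure of Lemma 2 does not stop. Let $\bar U_l$ be the average of $U$ over $A_l$. By (7), its variance is at most the average of $e^{bn|q|^L}-1$ over $w,w'\in A_l$.

The pairs with $|q|\ge1-2\delta$ form a fraction at most $2e^{nH_2(\delta)}/|A_l|$ of all pairs. By (5), their contribution is at most

$$
\exp\big(n\,[\,b+H_2(\delta)-\ln2+c/2+o(1)\,]\big)\le e^{-\varepsilon n/5}. \tag{8}
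$$

For the other pairs, $e^{bn|q|^L}-1\le nq^8e^{nq^2/16}$. By (5), the fraction of pairs with $\sqrt n\,|q|>t$ is at most $4e^{-t^2/8}$. These pairs therefore contribute $O(n^{-3})$. Uniformly in the history, we obtain

$$
\mathbb E|\bar U_l-1|=O(n^{-3/2}). \tag{9}
$$

*All replicas.* Let $\langle\cdot\rangle$ denote the average over the procedure, and let $T$ be the number of vectors it produces. Define the following functions of the patterns:

$$
Y_l=\Big\langle\prod_{a\le\min(l,T)}U(w^a)\Big\rangle .
$$

Then $Y_0=1$, and

$$
Y_{l+1}-Y_l=\Big\langle\mathbb 1(T>l)\,(\bar U_l-1)\prod_{a\le l}U(w^a)\Big\rangle .
$$

For a fixed history, $\bar U_l$ depends only on the components of the patterns orthogonal to $w^1,\dots,w^l$. These vectors are also orthogonal to each other. Hence $\bar U_l,U(w^1),\dots,U(w^l)$ are independent, and (9) gives $\mathbb E|Y_{l+1}-Y_l|=O(n^{-3/2})$. Summing over $l<k$ shows that $\mathbb E|Y_k-1|\to0$.

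The part of $Y_k$ coming from $T<k$ has expectation $\langle\mathbb 1(T<k)\rangle=o(1)$. So w.h.p. some sequence of length $k$ has positive weight, and it is the required family. ∎

At $x=1/2$ we apply the proposition with $n=N$ and $\kappa=K$. Since $\alpha\tau(K)\le\ln2-\phi$, condition (6) holds whenever $c\le2(\phi-\varepsilon)$.

For small $x$ and arbitrary $K$, we build around a solution with a stricter margin, as in refs. [9, 10]. Choose $K'<K$ with $\alpha<\alpha_c(K')$, and put $n=2d$. If $x$ is small, then $\alpha/(1-2x)<\alpha_c(K')$. So w.h.p. there is a sign vector $w^0$ on the first $N-n$ coordinates whose fields are all at most $K'$ in absolute value.

On the last $n$ coordinates, multiply the patterns by $\sqrt{N/n}$ and apply Proposition 1 with

$$
\kappa=\frac{K-K'}{\sqrt{2x}},\qquad c=c_0,\qquad\varepsilon=\frac12 .
$$

Its hypotheses hold for small $x$, because $\kappa\to\infty$ and $\tau(\kappa)/x\to0$. The concatenations $(w^0,w^a)$ have fields of modulus at most $K'+\kappa\sqrt{n/N}\le K$. Their pairwise distances are exactly $n/2=d$. We have proved:

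**Lower Bound.** *For every $K>0$ and $\alpha<\alpha_c(K)$ there is $x_0>0$ such that, for each $0<x\le x_0$, w.h.p.*

$$
y_{\max}\ge c_0\,x\,\frac N{\ln N}.
$$

*If $x=1/2$, $K\ge\kappa_\varepsilon$ and $\phi>\varepsilon$, then w.h.p. $y_{\max}\ge\lfloor\min(2\phi-2\varepsilon,\,c_0)\,N/\ln N\rfloor$.*

The Theorem follows from the two bounds. For orthogonal solutions they also relate the prefactor to the entropy. If $0<\phi\le c_0/2$ and $K$ is large enough in terms of $\varepsilon$, then w.h.p.

$$
2\phi-\varepsilon\le y_{\max}\,\frac{\ln N}N\le4\phi+\varepsilon. \tag{10}
$$

## IV. Multiplets with a tolerance on the distances

One may suspect that the logarithm is an arithmetic effect of requiring exact equality. To test this, let $y^\gamma_{\max}$ be the largest number of solutions whose pairwise distances all lie within $N^\gamma$ of $d$.

**Proposition 2.** *Take $K,\alpha,x$ as in the Theorem. If $0\le\gamma<1/2$, then w.h.p. $y^\gamma_{\max}=\Theta(N/\ln N)$. If $1/2<\gamma<1$, then w.h.p. $y^\gamma_{\max}\ge\exp(cN^{2\gamma-1})$ for some $c>0$.*

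*Proof.* Let $\gamma<1/2$. Since $y^\gamma_{\max}\ge y_{\max}$ and Lemma 1 allows the tolerance, it suffices to extend (4) for $y\le N$.

The vector $h$ of fields of one pattern now has covariance $(1-q_1)I+q_1\mathbf 1\mathbf 1^T+E$, where $|E_{ab}|\le2N^{\gamma-1}$. The negative part $E_-$ of $E$ has trace at most $\sqrt y\,\|E\|_F=o(y)$. Let $h'\sim\mathcal N(0,E_-)$ be independent of $h$. For fixed $\varepsilon>0$, with probability at least $1/2$, all but $o(y)$ coordinates of $h'$ have modulus at most $\varepsilon$.

The covariance of $h+h'$ dominates $(1-q_1)I$. A union bound over the exceptional coordinates, followed by the argument for (4), gives

$$
\mathbb P\big[h\in[-K,K]^y\big]\le e^{o(y)}\Big(1-\tau\big((K+\varepsilon)/\sqrt{1-q_1}\big)\Big)^y .
$$

Letting $\varepsilon\to0$ recovers (4).

Now let $\gamma>1/2$. Use the weight $U$ on the last $n$ coordinates, with $l=0$. By (9), $\bar U_0\to1$ in probability. By (7), (8) and the tail bound on $q$, the average over $w,w'$ of

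$$
\mathbb E[U(w)U(w')]\;\mathbb 1(|w\cdot w'|>N^\gamma)
$$

is at most $\exp(-5cN^{2\gamma-1})$ for some $c>0$. So w.h.p. two independent samples from the measure proportional to $U$ have $|w\cdot w'|>N^\gamma$ with probability at most $\exp(-3cN^{2\gamma-1})$. Draw $\lceil\exp(cN^{2\gamma-1})\rceil$ samples, take a union bound over pairs, and prepend $w^0$ to each sample. ∎

## V. Conclusions

We have determined how far the number of real replicas can grow with the size of the system. At small distance and at every density below capacity, multiplets exist up to order $N/\ln N$ and no further. In particular, the range of distances in which the multiplets of ref. [7] exist does not shrink as $y$ grows. The limit on their size appears as soon as distances are prescribed more finely, by a power of $N$, than their natural fluctuation $\sqrt N$.

Two questions remain open. First, we have not determined the prefactor. The factor two in (10) resembles the gap between greedy and maximum cliques in a random graph, and eq. (1) leads us to conjecture that $4\phi$ is correct near capacity. Second, for general $K$ our lower bound requires small $x$. We expect the order $N/\ln N$ throughout the interior of the region where multiplets of every fixed size exist, but we have proved only the upper bound there.

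## References

[1] H. Huang and Y. Kabashima, Phys. Rev. E 90, 052813 (2014).

[2] C. Baldassi, A. Ingrosso, C. Lucibello, L. Saglietti and R. Zecchina, Phys. Rev. Lett. 115, 128101 (2015).

[3] B. Aubin, W. Perkins and L. Zdeborová, J. Phys. A 52, 294003 (2019).

[4] W. Perkins and C. Xu, *Frozen 1-RSB structure of the symmetric Ising perceptron*, STOC 2021.

[5] E. Abbe, S. Li and A. Sly, *Proof of the contiguity conjecture and lognormal limit for the symmetric perceptron*, arXiv:2102.13069.

[6] D. J. Altschuler, *Critical window of the symmetric perceptron*, Electron. J. Probab. 28 (2023).

[7] C. Baldassi, R. Della Vecchia, C. Lucibello and R. Zecchina, *Clustering of solutions in the symmetric binary perceptron*, arXiv:1911.06756.

[8] D. Gamarnik, E. C. Kızıldağ, W. Perkins and C. Xu, *Algorithms and barriers in the symmetric binary perceptron model*, arXiv:2203.15667.

[9] E. Abbe, S. Li and A. Sly, *Binary perceptron: efficient algorithms can find solutions in a rare well-connected cluster*, arXiv:2111.03084.

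[10] D. Barbier, A. El Alaoui, F. Krzakala and L. Zdeborová, *On the atypical solutions of the symmetric binary perceptron*, arXiv:2310.02850.

[11] E. M. Malatesta and G. Perrupato, *A quenched theory of multi-overlap gaps*, arXiv:2612.40596.

[12] A. Ferber, V. Jain and Y. Zhao, *On the number of Hadamard matrices via anti-concentration*, arXiv:1808.07222.

[13] A. Rao and A. Yehudayoff, *Anti-concentration in most directions*, arXiv:1811.06510.

[14] W. de Launey and D. A. Levin, *A Fourier-analytic approach to counting partial Hadamard matrices*, arXiv:1003.4003.

[15] D. Davis, *Counting partial Hadamard matrices in the cubic regime*, arXiv:2603.30013.

[16] *An asymptotic form of the Hadamard conjecture*, arXiv:2612.12372.

[17] D. Achlioptas and Y. Peres, J. Amer. Math. Soc. 17, 947 (2004).

[18] I. Diakonikolas, D. M. Kane and A. Stewart, *Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures*, FOCS 2017.

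[19] R. Eldan, *Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation*, Probab. Theory Relat. Fields 176 (2020).

[20] D. J. Kleitman and K. J. Winston, Discrete Math. 41, 167 (1982).

[21] M. Talagrand, Geom. Funct. Anal. 6, 587 (1996).

[22] R. Hoberg and T. Rothvoss, *A Fourier-analytic approach for the discrepancy of random set systems*, SODA 2019.

[23] H. J. Brascamp and E. H. Lieb, J. Funct. Anal. 22, 366 (1976).

## Appendix A: Derivation of the counting bound

We split an arbitrary subset of the cube into pieces whose mutual overlaps obey a Gaussian Fourier bound. Decomposing a measure at a small cost in entropy is in the spirit of ref. [19]. We then count by the container method of Kleitman and Winston [20].

Throughout, $\beta=(\ln N)^{-3}$, and $\tilde O$ hides a constant times a fixed power of $\ln N$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. A probability measure $\omega$ has entropy $H(\omega)$, mean $m_\omega$ and covariance $\Sigma_\omega$.

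### 1. Regular measures

**Lemma 4.** *Every nonempty $A\subset\{\pm1\}^N$ carries a probability measure $\nu$, with mean $m$ and covariance $\Sigma$, such that $H(\nu)\ge\ln|A|-2\beta N$ and every probability measure $\omega$ on $A$ satisfies*

$$
|m_\omega-m|^2\le\beta^{-1}\,\mathrm{KL}(\omega\|\nu),\qquad\|\Sigma_\omega-\Sigma\|_*^2\le6\beta^{-3}N\,\mathrm{KL}(\omega\|\nu). \tag{A1}
$$

We call such a measure *regular*. We write $X=w-m$, so that $|X|\le2\sqrt N$, and $\Lambda(v)=\ln\mathbb E_\nu e^{v\cdot X}$.

*Proof.* Let $\nu$ maximize

$$
H(\omega)-\beta\operatorname{tr}\Sigma_\omega-\beta\ln\det(I+\Sigma_\omega).
$$

The total penalty lies in $[0,2\beta N]$, so comparison with the uniform measure gives the entropy bound. Entropy has infinite slope at the boundary of the simplex, so $\nu$ has full support. Stationarity then gives $\nu(w)\propto e^{-X^TPX}$, with $P=\beta I+\beta(I+\Sigma)^{-1}$.

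Put $\Delta=m_\omega-m$, and let $\lambda_j$ be the eigenvalues of $(I+\Sigma)^{-1}(I+\Sigma_\omega)$. Using first the form of $\nu$ and then its maximality,

$$
\begin{aligned}
\mathrm{KL}(\omega\|\nu)&=H(\nu)-H(\omega)+\operatorname{tr}P(\Sigma_\omega-\Sigma)+\Delta^TP\Delta\\
&\ge\beta|\Delta|^2+\beta\sum_j(\lambda_j-1-\ln\lambda_j)\ \ge\ \beta|\Delta|^2+\beta\sum_j(\sqrt{\lambda_j}-1)^2 .
\end{aligned}
$$

This proves the first inequality. By the Gibbs variational principle, it implies

$$
0\le\Lambda(v)\le\frac{|v|^2}{4\beta},\qquad\|\Sigma\|\le\frac1{2\beta}. \tag{A2}
$$

Hence $\|\Sigma_\omega-\Sigma\|_*\le\beta^{-1}\sum_j|\lambda_j-1|$. Since $\sum_j\lambda_j\le2N$, we have $\sum_j(\sqrt{\lambda_j}+1)^2\le6N$. Cauchy–Schwarz now gives the second inequality. ∎

We record two consequences. The tilted measure $\omega\propto e^{v\cdot X}\nu$ has $\mathrm{KL}\le v\cdot\Delta\le|v|\sqrt{\mathrm{KL}/\beta}$, so $\mathrm{KL}\le|v|^2/\beta$. Therefore

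$$
|\nabla\Lambda(v)|\le|v|/\beta,\qquad\|\nabla^2\Lambda(v)-\Sigma\|_*=\tilde O(\sqrt N\,|v|). \tag{A3}
$$

Also, if $0<\theta\le1$ and $\mathrm{KL}(\omega\|\nu)=\tilde O(\theta^2N)$, then

$$
|\mathbb E_\omega X|=\tilde O(\theta\sqrt N),\qquad\|\mathbb E_\omega XX^T-\Sigma\|_*=\tilde O(\theta N). \tag{A4}
$$

### 2. Gaussian behavior of the overlap

**Lemma 5.** *Let $\nu$ be regular and $0<\theta\le1$. If a probability measure $\omega$ satisfies $\omega\le e^{\tilde O(\theta^2N)}\nu$ pointwise, then*

$$
\mathbb E_\omega\Lambda(\theta X)\le\tfrac12\theta^2\operatorname{tr}\Sigma^2+\tilde O(\theta^{9/4}N).
$$

*Proof.* Set $f(z)=\theta^{-2}\Lambda(\theta z)$, $\lambda=\theta^{1/4}$ and $t=\theta^{-1/2}$.

*Smoothing.* Consider the Moreau envelope $f_\lambda(z)=\min_p\{f(p)+|z-p|^2/2\lambda\}$. The function $f$ is smooth, convex and minimal at zero. Hence the minimizer satisfies $|p|\le|z|$, and

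$$
f\le f_\lambda+\tfrac\lambda2|\nabla f|^2,\qquad\nabla f_\lambda(z)=\nabla f(p),\qquad\nabla^2f_\lambda(z)=B(I+\lambda B)^{-1},
$$

where $B=\nabla^2f(p)$. Define $r(z)=f_\lambda(z)-\frac12z^T\Sigma(I+\lambda\Sigma)^{-1}z$. Then $r(0)=0$ and

$$
\nabla^2r=\lambda^{-1}\big[(I+\lambda\Sigma)^{-1}-(I+\lambda B)^{-1}\big]=(I+\lambda B)^{-1}(B-\Sigma)(I+\lambda\Sigma)^{-1}.
$$

Together with (A3), this gives

$$
|\nabla r(z)|=\tilde O(|z|),\qquad\|\nabla^2r\|\le1/\lambda,\qquad\|\nabla^2r(z)\|_*=\tilde O(\theta\sqrt N\,|z|). \tag{A5}
$$

Moreover, $f(X)\le\frac12X^T\Sigma X+r(X)+\tilde O(\lambda N)$. By (A4), it remains to show that $\mathbb E_\omega r(X)\le\tilde O(\theta^{1/4}N)$.

*Adding noise.* Let $X\sim\omega$ and $V\sim\mathcal N(0,tI)$ be independent, and put $V'=X+V$. The last bound in (A5) controls the Laplacian of $r$. By the heat equation, for $|z|\le2\sqrt N$,

$$
|\mathbb E\,r(z+V)-r(z)|=\tilde O(\theta t^{3/2}N)=\tilde O(\theta^{1/4}N).
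$$

So it suffices to bound $\mathbb E\,r(V')-\mathbb E\,r(V)$.

*Transport.* The density of $V'$ with respect to the law of $V$ has second moment $\mathbb E_{\omega\otimes\omega}e^{X_1\cdot X_2/t}$. By the hypothesis on $\omega$ and (A2), this is at most $e^{\tilde O(\theta N)}$. Hence $\mathrm{KL}(V'\|V)=\tilde O(\theta N)$. Talagrand's inequality [21] gives a coupling of the two laws in which $Y=V'-V$ satisfies

$$
\mathbb E|Y|^2\le2t\,\mathrm{KL}(V'\|V)=\tilde O(\theta^{1/2}N).
$$

In this coupling $\mathbb EY=\mathbb E_\omega X$, which has norm $\tilde O(\theta\sqrt N)$. By (A5), $|\mathbb E\nabla r(V)|=\tilde O(\sqrt{tN})$. The Gaussian Poincaré inequality and $\|\cdot\|_F^2\le\|\cdot\|\,\|\cdot\|_*$ give

$$
\mathbb E|\nabla r(V)-\mathbb E\nabla r(V)|^2\le t\,\mathbb E\|\nabla^2r(V)\|_F^2=\tilde O(N).
$$

Taylor's formula and Cauchy–Schwarz now yield

$$
\mathbb E\,r(V')-\mathbb E\,r(V)\le|\mathbb E\nabla r(V)|\,|\mathbb EY|+\tilde O(\sqrt N)\sqrt{\mathbb E|Y|^2}+\frac{\mathbb E|Y|^2}{2\lambda}=\tilde O(\theta^{1/4}N).\qquad∎
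$$

**Lemma 6.** *Let $\nu,\nu'$ be regular, with covariances $\Sigma,\Sigma'$. For $0<\theta\le1$ and complex functions $a,b$ of modulus at most one,*

$$
\big|\mathbb E_{\nu\otimes\nu'}\,a(w)b(w')e^{i\theta w\cdot w'}\big|\le\exp\Big(-\tfrac12\theta^2\operatorname{tr}\Sigma\Sigma'+\tilde O(\theta^{9/4}N)\Big).
$$

*Proof.* For $\sigma\ge0$, put $c=\sqrt{1+\sigma^2}$ and $p=c+\sigma$, and define on the real line

$$
\psi_u(z)=\Big(\frac{1+p^2}{2\pi}\Big)^{1/4}\exp\Big(-\frac p2(z^2+u^2)+\sqrt{1+p^2}\,uz\Big).
$$

Two Gaussian integrations give

$$
\frac1{\sqrt{2\pi}}\iint\psi_u(z)\psi_v(z')e^{izz'}dz\,dz'=e^{iuv},\qquad\int\psi_u\psi_v=\sqrt c\;e^{cuv-\sigma(u^2+v^2)/2}.
$$

Let $D=\Sigma+\Sigma'$ and $C=(I+\theta^2D^2)^{1/2}$. Tensorize these identities in an eigenbasis of $\theta D$, with $\sigma$ running over its eigenvalues. Apply them to $u=\sqrt\theta X$ and $v=\sqrt\theta X'$, where $X,X'$ are the centered vectors. Centering only changes the phases of $a$ and $b$. By Plancherel's theorem and Cauchy–Schwarz, the square of the left side of the lemma is at most $\mathcal E(\nu)\mathcal E(\nu')$, where

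$$
\mathcal E(\nu)=\sqrt{\det C}\;\mathbb E_{\nu\otimes\nu}\exp\Big(\theta X_1^TCX_2-\frac{\theta^2}2X_1^TDX_1-\frac{\theta^2}2X_2^TDX_2\Big).
$$

We integrate first over $X_1$, with $X_2=z$ fixed. Put $F(X)=\theta X^TCz-\frac12\theta^2X^TDX$ and $\omega\propto e^F\nu$. By Jensen's inequality and (A1),

$$
\mathrm{KL}(\omega\|\nu)\le\mathbb E_\omega F-\mathbb E_\nu F\le\tilde O(\theta\sqrt N)\sqrt{\mathrm{KL}(\omega\|\nu)}+\tilde O(\theta^2N).
$$

So (A4) applies to $\omega$. Since $\|C-I\|=\tilde O(\theta^2)$ and $\theta z\cdot\mathbb E_\omega X-\mathrm{KL}(\omega\|\nu)\le\Lambda(\theta z)$, we get

$$
\ln\mathbb E_\nu e^F=\mathbb E_\omega F-\mathrm{KL}(\omega\|\nu)\le\Lambda(\theta z)-\tfrac12\theta^2\operatorname{tr}D\Sigma+\tilde O(\theta^3N).
$$

Next put $F_1(X)=\Lambda(\theta X)-\frac12\theta^2X^TDX$. We have $|F_1|=\tilde O(\theta^2N)$, so Lemma 5 and (A4) apply to $\omega_1\propto e^{F_1}\nu$. They give

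$$
\ln\mathbb E_\nu e^{F_1}\le\mathbb E_{\omega_1}F_1\le\tfrac12\theta^2(\operatorname{tr}\Sigma^2-\operatorname{tr}D\Sigma)+\tilde O(\theta^{9/4}N).
$$

Finally, $\ln\sqrt{\det C}\le\frac14\theta^2\operatorname{tr}D^2$. Altogether,

$$
\ln\mathcal E(\nu)\le\theta^2\Big(\tfrac14\operatorname{tr}D^2+\tfrac12\operatorname{tr}\Sigma^2-\operatorname{tr}D\Sigma\Big)+\tilde O(\theta^{9/4}N).
$$

When we add the same bound for $\nu'$, the main terms sum to $-\theta^2\operatorname{tr}\Sigma\Sigma'$. ∎

### 3. Proof of Lemma 1

Fix a small $\delta>0$, and put $\rho=N^{-\delta/25}$ and $R=N^{1/2-\gamma-3\delta}$. Consider any $A\subset\{\pm1\}^N$ with $\ln|A|>N/\ln^2N$.

*Cells.* We remove subsets from $A$, called cells, until at most $e^{-\beta N}|A|$ points remain. At each step, take a regular measure $\nu$ on the remaining set, so that $H(\nu)\ge\ln|A|-3\beta N$. Since $\sum_{j\le2^N}1/j<N$, there is a $j$ for which the $j$-th largest atom of $\nu$ has mass at least $1/(jN)$. The $j$ largest atoms form the next cell. The uniform measure on this cell is at most $N\nu$.

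We fix one such decomposition for each $A$. Two cells, possibly equal, are *linked* if the covariances of their regular measures satisfy $\operatorname{tr}\Sigma\Sigma'\ge\rho^5N$.

*Few cells can be pairwise unlinked.* For one cell, let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue at least $\rho^2$, and let $r=\operatorname{tr}\Pi$. Put $v_j=\mathbb E_\nu\operatorname{Var}(w_j\mid w_1,\dots,w_{j-1})$. Linear prediction is no better than conditional expectation, so the $j$-th pivot of $\Sigma+\rho I$ is at least $v_j+\rho$. Hence

$$
\sum_j\ln(1+v_j/\rho)\le\ln\det(I+\Sigma/\rho)\le r\ln\Big(1+\frac1{\beta\rho}\Big)+\rho N .
$$

So at most $(1+o(1))r+\rho N$ indices have $v_j\ge\beta^2$. In the chain rule for $H(\nu)$, each of them contributes at most $\ln2$. Every other index contributes at most $\sqrt{v_j}\le\beta$, because $H_2(p)\le\sqrt{4p(1-p)}$. Since $\beta N=o(\ln|A|)$, we conclude that $r\ge(1-o(1))\log_2|A|$.

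Now take a list of $k\le\lceil\ln^2N\rceil$ pairwise unlinked cells. Since $\Pi_a\preceq\rho^{-2}\Sigma_a$, we have $\operatorname{tr}\Pi_a\Pi_b\le\rho N$ for $a\ne b$. Therefore

$$
\Big(\sum_ar_a\Big)^2\le N\operatorname{tr}\Big(\sum_a\Pi_a\Big)^2\le N\Big(\sum_ar_a+k^2\rho N\Big).
$$

This gives $\sum_ar_a\le(1+o(1))N$, and so

$$
k\log_2|A|\le(1+o(1))N. \tag{A6}
$$

In particular $k<\ln^2N$. Longer lists therefore do not exist, and (A6) holds for every pairwise unlinked list.

*Linked cells rarely realize the prescribed overlap.* Put $\theta_0=N^{-1/2+\delta}$ and $\theta_1=N^{-\gamma-\delta}$. Let $w,w'$ be independent and uniform on two linked cells. In Lemma 6, let $a,b$ be the densities of these uniform measures divided by $N$, with the phase of $a$ chosen to make the inner average nonnegative. For $\theta_0\le\theta\le\theta_1$ we obtain

$$
\mathbb E_w\big|\mathbb E_{w'}e^{i\theta w\cdot w'}\big|\le N^2\exp\big(-\tfrac14\theta^2N^{1-\delta/5}\big)\le e^{-N^\delta}. \tag{A7}
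$$

The interval $\mathcal I$ is shorter than $1/\theta_1$. Majorizing its indicator by a multiple of the Fejér kernel gives

$$
\mathbb P_{w'}[w\cdot w'\in\mathcal I]\le\frac{4\theta_0}{\theta_1}+\frac4{\theta_1}\int_{\theta_0}^{\theta_1}\big|\mathbb E_{w'}e^{i\theta w\cdot w'}\big|\,d\theta. \tag{A8}
$$

For $w$ in a cell, let $\Gamma(w)$ be the set of $w'$ that lie in cells linked to it and satisfy $w\cdot w'\in\mathcal I$. Call $w\in A$ *typical* if it lies in a cell and $|\Gamma(w)|\le5(\theta_0/\theta_1)|A|$. Sum (A8) over the linked cells, weighted by their sizes, and apply (A7) and Markov's inequality. This shows that all but $|A|/N$ points of $A$ are typical.

*Encoding a tuple.* Take a tuple counted by $\mathcal N_y$. We reveal its vectors in rounds, keeping a set $A$ that contains all the unrevealed ones. Initially $A$ is the whole cube.

In each round, reveal a maximal collection of unrevealed typical vectors whose cells are pairwise unlinked. This collection may be empty. Then replace $A$ by the union of its atypical points and the sets $\Gamma(w)$ of the vectors just revealed. By maximality, the new set contains every unrevealed vector. It is determined by $A$ and the revealed vectors, and its size is at most

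$$
\big(N^{-1}+5(\theta_0/\theta_1)\ln^2N\big)|A|\le|A|/R .
$$

When $\ln|A|\le N/\ln^2N$, stop and list the remaining vectors as elements of $A$.

There are at most $N\ln2/\ln R$ rounds. The indices revealed in all the rounds can be chosen in $e^{O(N\ln^3N)}$ ways. By (A6), the vectors revealed in one round can be chosen in at most $2^{(1+o(1))N}$ ways. The final list has at most $e^{N^2/\ln^2N}$ possibilities. Multiplying these bounds and letting $\delta\to0$ gives (2).

For (3), consider the vector that is preceded by exactly $l$ others in this encoding, and the set $A$ from which it is chosen. If $\ln|A|>N(\ln2-c/2)$, then $c<\ln2$ and (A6) show that every round so far has revealed at most one vector. So at least $l$ rounds have been completed, and

$$
\ln|A|\le N\ln2-l\ln R .
$$

In the opposite case this inequality also holds, since $l\ln R\le cN/2$. Summing over $l<y$, adding the cost of the indices and letting $\delta\to0$ gives (3). ∎

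## Appendix B: Random sequences of orthogonal vectors

We prove Lemma 2 by Fourier inversion, as in refs. [14, 15, 22], applied to one new vector at a time. Choose a small absolute constant $\eta\le1/50$, and then $c_0\le\eta^2/64$, so that

$$
6c_0+4\eta^2\ln^2(e/\eta^2)\le1/512. \tag{B1}
$$

Let $W$ be a $k\times n$ sign matrix with orthogonal rows $w^1,\dots,w^k$, where $1\le k\le c_0n/\ln n$. For $\theta\in\mathbb R^k$ write $z=W^T\theta$, so that $|z|^2=n|\theta|^2$. Put

$$
\mathcal F=[-\tfrac\pi2,\tfrac\pi2]\times[-\tfrac\pi4,\tfrac\pi4]^{k-1},\qquad b(t)=\max(|\cos t|,\tfrac12).
$$

We call $W$ *good* if the following two conditions hold.

- **(G1)** Every set $S$ of $s$ columns, with $1\le s\le\eta^2n$, satisfies $\|W_S\|^2\le n/(8\ln(en/s))$.
- **(G2)** $\displaystyle\int_{\mathcal F\cap\{|\theta|>\eta\}}\prod_ib(z_i)\,d\theta\le e^{-\eta^2n/32}$.

The procedure starts with a uniform $w^1$, for which (5) is immediate. It stops when the current matrix is not good or has $\lfloor c_0n/\ln n\rfloor$ rows.

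### 1. Good matrices satisfy eq. (5)

For every sign vector $w$, the number $w^1\cdot w$ is even, and $(w^1+w^a)\cdot w$ is divisible by four. Hence $e^{i\theta\cdot Ww}$ has periods $\pi e_1$ and $\frac\pi2(e_1+e_a)$ for $a\ge2$. These periods generate a lattice with fundamental domain $\mathcal F$. Therefore

$$
2^{-n}|\mathcal F|\sum_{w:\,Ww=0}e^{v\cdot w}=\int_{\mathcal F}\prod_j\cosh(v_j+iz_j)\,d\theta. \tag{B2}
$$

Each factor satisfies

$$
|\cosh(v+it)|^2=\cos^2t+\sinh^2v\le b(t)^2\cosh^8v\le b(t)^2e^{4v^2}. \tag{B3}
$$

Let $\chi(t)=\mathbb 1(|t|\le1)\cos t$, and define the main term

$$
J=\int_{|\theta|\le\eta}\prod_i\chi(z_i)\,d\theta .
$$

By Hoeffding's inequality, at least half of the cube $\|\theta\|_\infty\le n^{-1/2}$ has $\|z\|_\infty\le1$. There the integrand is at least $e^{-|z|^2}\ge e^{-k}$. Hence

$$
J\ge\frac12\Big(\frac2{e\sqrt n}\Big)^k\ge e^{-c_0n}. \tag{B4}
$$

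We claim that the integral of $\prod_ib(z_i)$ over the rest of $\mathcal F$, where $|\theta|>\eta$ or $\|z\|_\infty>1$, is at most $J/3$. By (G2) and (B4), the region $|\theta|>\eta$ contributes at most $J/6$.

In the remaining region, the set $S=\{i:|z_i|>1\}$ has size $1\le s\le\eta^2n$. For each such $S$, consider the probability measure $\mathbb P_S$ with density

$$
J_S^{-1}\,\mathbb 1(|\theta|\le\eta)\prod_{i\notin S}\chi(z_i),
$$

where $J_S$ is the normalizing constant. This measure is even and has convex support. Its negative log-density has Hessian at least $nI-W_SW_S^T\succeq\frac n2I$. By the Brascamp–Lieb variance inequality [23], all its exponential tilts have covariance at most $2I/n$. Therefore

$$
\mathbb P_S[v\cdot\theta\ge t]\le\exp\big(-nt^2/(4|v|^2)\big).
$$

Taking for $v$ the single columns of $W$, we see that $\max_{i\in S}|z_i|\le1$ with probability at least $1/2$. Since $\cos1>1/2$, this gives $J\ge2^{-s-1}J_S$. Taking $v=W_S\sigma$ with $\sigma\in\{\pm1\}^S$ and using (G1), we get

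$$
\mathbb P_S\big[\,|z_i|>1\text{ for all }i\in S\,\big]\le2^s\Big(\frac s{en}\Big)^{2s}.
$$

The remaining region therefore contributes at most

$$
\sum_{1\le s\le\eta^2n}\Big(\frac{en}s\Big)^s2^{2s+1}\Big(\frac s{en}\Big)^{2s}J\le2J\sum_{s\ge1}(2\eta^2)^s\le\frac J6 .
$$

This proves the claim.

At $v=0$, the right side of (B2) is thus at least $2J/3$. For general $v$, by (B3), it is at most $\frac43Je^{2|v|^2}$. Together with (B4) and $|\mathcal F|\le\pi^k$, these bounds give both parts of (5).

### 2. The procedure rarely stops early

Let $\mathcal R_k$ be the event that at least $k$ vectors are produced. Condition on $w^1,\dots,w^{j-1}$, and fix unit vectors $v\in\mathbb R^n$ and $(\zeta_j,\dots,\zeta_k)$. Iterating (5) and applying Chernoff's bound gives

$$
\mathbb P\Big[\mathcal R_k,\ \sum_{a=j}^k\zeta_a\,v\cdot w^a\ge t\Big]\le2^ke^{-t^2/8}. \tag{B5}
$$

*Condition (G1).* Take $1/4$-nets, of sizes at most $9^k$ and $9^s$, on the two unit spheres. The norm $\|W_S\|$ is at most twice the maximum of the bilinear form on these nets. By (B5), the probability that $\mathcal R_k$ holds and (G1) fails for some set of size $s$ is at most

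$$
18^k\,9^s\Big(\frac{en}s\Big)^s\exp\Big(-\frac n{256\ln(en/s)}\Big)\le\exp\Big(-\frac n{512\ln(en/s)}\Big),
$$

where we used (B1). The sum over $s$ and $k$ tends to zero.

*Condition (G2).* Fix $\theta\in\mathcal F$ with $|\theta|>\eta$. We claim that

$$
\mathbb P\big[\mathcal R_k,\ \operatorname{dist}(z,\pi\mathbb Z^n)\le\tfrac12\eta\sqrt n\,\big]\le2^ke^{-n/32}. \tag{B6}
$$

Let $j$ be the largest index for which $\lambda^2=\sum_{a\ge j}\theta_a^2$ exceeds $\eta^2$. Condition on the first $j-1$ vectors, which fixes $z^0=\sum_{a<j}\theta_aw^a$. Suppose that the event in (B6) occurs. There are two cases.

First let $|\theta_j|\ge3\eta$. The terms with $a>j$ have total norm at most $\eta\sqrt n$, so

$$
\operatorname{dist}(z^0+\theta_jw^j,\pi\mathbb Z^n)\le\tfrac12|\theta_j|\sqrt n .
$$

This is impossible for $j=1$, where the distance equals $|\theta_1|\sqrt n$. For $j\ge2$ we have $|\theta_j|\le\pi/4$. So in each coordinate, at most one sign brings $z^0_i\pm\theta_j$ strictly within $|\theta_j|$ of $\pi\mathbb Z$. It follows that $w^j$ agrees with a predetermined sign vector in at least $3n/4$ coordinates. By (B5), this has probability at most $2^ke^{-n/32}$.

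Now let $|\theta_j|<3\eta$, so that $\eta<\lambda<4\eta$. By orthogonality, $|z-z^0|=\lambda\sqrt n$. The nearest lattice point $\ell$ then satisfies $|\ell-z^0|\le6\eta\sqrt n$, and $\ell-z^0$ makes an angle of at most $\pi/6$ with $z-z^0$. By (B5), for each fixed $\ell$ this has probability at most $2^ke^{-3n/32}$. The number of possible $\ell$ is at most

$$
\#\{p\in\mathbb Z^n:|p|^2\le16\eta^2n\}\le e^{64\eta^2n}\Big(\sum_{m\in\mathbb Z}e^{-4m^2}\Big)^n\le e^{n/16}.
$$

A union bound completes the proof of (B6).

Finally, $b(t)\le\exp(-\operatorname{dist}(t,\pi\mathbb Z)^2/4)$. By (B6), the integral in (G2), multiplied by the indicator of $\mathcal R_k$, has expectation at most

$$
\pi^k\big(e^{-\eta^2n/16}+2^ke^{-n/32}\big).
$$

Since $k=o(n)$, Markov's inequality shows that (G2) fails with exponentially small probability. Summing over $k$ completes the proof of Lemma 2. ∎
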